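# Positive polynomials on unbounded equality-constrained domains: the degree cost of zeros at infinity

Claude

*Autonomous unpublished manuscript*

**Abstract**

A polynomial is non-negative on $S\cap h^{-1}(0)$ if it is the sum of a polynomial non-negative on $S$ and a multiple of $h$. Peña, Vera and Zuluaga proved a converse in degree $d$, up to closure, when $S$ is a closed subset of a pointed cone, $h$ is non-negative on $S$ and of degree at most $d$, and a condition on the zeros at infinity of $h$ holds. We study what it costs in degree to delete this condition.

Let $S$ be described by polynomial inequalities in $s\ge1$ continuous variables and any number of unbounded integer variables. Assume that all constraints have degree at most $k$, that the data are rational if integer variables are present, and that $d\ge2$ is even or $S$ lies in a pointed cone. We show that degree $d+2k(2k-1)^s$ suffices for every system of equations, whatever their signs and zeros at infinity. With integer variables and $k\ge2$, degree $d+k^{s+1}$ can be necessary, and rationality cannot be dropped.

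Next consider equations of degrees $k_1,\dots,k_m\ge2$ on a polyhedron in a pointed cone. If each is non-negative on the solution set of the previous ones, and is convex there or at most cubic, the worst-case degree is exactly $d+k_1\cdots k_m$. In both settings a second explicit degree certifies $p+\varepsilon$ for every non-negative $p$ and every constant $\varepsilon>0$. Finally, on arbitrary closed subsets of a pointed cone, we characterize the degrees that work for one non-negative $h$, and the degrees from $2\deg h$ on that work for a class of sign-changing $h$.

## 1 Introduction

Many methods in optimization prove a lower bound by exhibiting an algebraic identity. The theorems of Schmüdgen [24] and Putinar [23] supply such identities on compact semialgebraic sets, with degrees that depend on the polynomial being certified. Peña, Vera and Zuluaga [20, 21] studied identities of another kind, which reduce non-negativity on $S\cap h^{-1}(0)$ to non-negativity on the simpler set $S$ in a degree known in advance. Their result for unbounded $S$ [21, Theorem 3] extends the copositive formulation of Burer [5] to polynomial optimization. It requires every zero at infinity of $h$ in $S$ to be a limiting direction of actual zeros.

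This requirement is necessary if the degree is not allowed to grow [21, 22]. Later work has often dealt with it through a further hypothesis or a perturbation. Kuryatnikova, Vera and Zuluaga [15] assume that the leading form of the polynomial is positive at the zeros at infinity. Huang, Nie and Yuan [8] use closedness at infinity. Mai, Lasserre and Magron [18] add a small term of higher degree.

The earlier result closest to ours is due to Kurdyka, Osińska-Ulrych, Skalski and Spodzieja [13]. They make a polynomial that is positive on a real algebraic set positive everywhere by adding terms $h_i^2\sigma_i$ of explicitly bounded degree, and they also give a semialgebraic version. For continuous variables the existence of some sufficient degree is therefore not new. Bounds can also be drawn from the effective Łojasiewicz inequalities in [2, 12, 14]. These results do not identify the least degree. Nor do they cover unbounded integer variables, which [21] allows, because $S$ is then not semialgebraic.

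We prove three theorems that have no hypothesis on zeros at infinity.

- Theorem 3 covers mixed-integer polynomial systems with rational data and continuous systems with real data, in even degree or inside a pointed cone. The degree of the certificate is bounded independently of the number of integer variables, the number of constraints and the coefficients. With integer variables, $s$ continuous variables and nonlinear constraints, the bound is optimal up to a factor $2^{s+1}$. We do not close that gap.
- Theorem 4 gives the exact worst-case degree for successively non-negative quadratic, cubic or convex equations on a polyhedron in a pointed cone. This degree does not depend on the dimension. No such bound exists for a single non-negative quartic.
- Theorem 5 characterizes the degrees that work on any closed subset of a pointed cone, for one equation that is non-negative or whose leading form changes sign in a regular way. Its lowest level is the theorem of [21].

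As in [21], these certificates reduce one non-negativity question to another. We make no claim about the cost of testing non-negativity on $S$.

Section 2 states the three theorems. Section 3 gives the inequalities that replace the condition at infinity. Section 4 derives a convexification with no duality gap. Section 5 contains examples, including the lower bounds. Section 6 contains the main proofs. Section 7 shows that the rationality assumption cannot be dropped.

## 2 A certificate with no condition at infinity

Let $\mathbb R_d[x]$ be the space of polynomials of degree at most $d$ in $n$ variables, with $\mathbb R_j[x]=\{0\}$ for $j<0$. Let $\mathcal P_d(S)$ be the cone of those that are non-negative on $S\subseteq\mathbb R^n$. Throughout, $d\ge2$. We write $\tilde h$ for the leading form of $h$, and $p_d$ for the possibly zero component of degree $d$ of $p$.

The horizon cone $S^\infty$ consists of $0$ and the positive multiples of all limits of $x^j/\|x^j\|$ with $x^j\in S$ and $\|x^j\|\to\infty$. A *pointed cone* is always closed and convex. The letters $c,C$ denote positive constants that do not depend on the point $x$ and may change from line to line.

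Given a closed set $S$ and non-constant polynomials $h_1,\dots,h_m$, put

$$Z:=\{x\in S: h_1(x)=\dots=h_m(x)=0\},\qquad \mathcal C_D:=\mathcal P_D(S)+\sum_{i=1}^m h_i\,\mathbb R_{D-\deg h_i}[x].$$

Every element of $\mathcal C_D$ is non-negative on $Z$. When $m=1$ we write $h$ for $h_1$. Our starting point is the following result.

**Theorem 1** ([21, Theorem 3]). *Let $S$ be a closed subset of a pointed cone and let $h\in\mathcal P_d(S)$ satisfy*

$$Z^\infty=S^\infty\cap\tilde h^{-1}(0).\tag{1}$$

*Then $\mathcal P_d(Z)=\operatorname{closure}(\mathcal C_d)$.*

The example used in [21] to motivate (1) also suggests how to avoid it.

**Example 2.** Let $S=\mathbb R^2_+$ and $h=x_1x_2+1$, so that $Z=\emptyset$. Condition (1) fails and $-x_1^2\notin\operatorname{closure}(\mathcal C_2)$. However, $-x_1^2=x_1^3x_2-x_1^2h\in\mathcal C_4$.

We therefore ask for which $D$ one has

$$\mathcal P_d(Z)=\operatorname{closure}\big(\mathcal C_D\cap\mathbb R_d[x]\big).\tag{2}$$

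For $D=d$ this is the conclusion of Theorem 1. The intersection is taken before the closure. Hence, by convexity, (2) gives an exact certificate for every polynomial in the relative interior of $\mathcal P_d(Z)$. We also consider the stronger property

$$p+\varepsilon\in\mathcal C_D\quad\text{for all }p\in\mathcal P_d(Z)\text{ and all constants }\varepsilon>0.\tag{3}$$

Property (3) is the one that gives strong duality. It can fail for $D=d$ even when (1) holds (Section 5.1).

Our main result is the following.

**Theorem 3.** *Let $n=r+s$ with $s\ge1$, let*

$$S=\{x\in\mathbb Z^r\times\mathbb R^s: g_1(x)\ge0,\dots,g_t(x)\ge0\},$$

*and let all $g_l$ and $h_i$ have degree at most $k$. Assume that*

*(i) $r=0$, or all $g_l$ and $h_i$ have rational coefficients; and*

*(ii) $d$ is even, or $S$ lies in a pointed cone.*

*Put $\kappa=2k$ and*

$$\alpha=\kappa(\kappa-1)^{\min\{s,\,n-1\}},\qquad \beta=\kappa(\kappa-1)^{s-1}.\tag{4}$$

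*Then (2) holds for $D=d+\alpha$, and (3) holds for $D=\max\{d+\alpha,\,d\beta\}$.*

*If moreover $S$ lies in a pointed cone, the $g_l$ are affine, $k\ge2$, $m=1$ and $h\ge0$ on $S$, then the same is true with $\kappa=k$.*

*Proof.* See Section 6.4. □

For $r\ge1$ and $k\ge2$, the numbers $\alpha$ and $\beta$ in the general statement cannot be lowered below $k^{s+1}$ and $k^s$ respectively (Section 5.2).

In the applications in [21], the equations are imposed one after another, and each is non-negative where the previous ones hold. For three common types of equations we can then give the exact worst-case degree.

**Theorem 4.** *Let $S$ lie in a pointed cone. Put $S_1=S$ and $S_{i+1}=S_i\cap h_i^{-1}(0)$. Assume that each $h_i$ has degree $k_i\ge2$ and is non-negative on $S_i$, and that one of the following holds.*

*(i) $S$ is a polyhedron, and for each $i$ either $k_i\le3$ or $h_i$ is convex on every convex subset of $S_i$.*

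*(ii) $S=P\cap(\mathbb Z^r\times\mathbb R^s)$ with $s\ge1$ and $P$ a rational polyhedron, and the $h_i$ are quadratics with rational coefficients.*

*Then (2) holds for $D=d+k_1\cdots k_m$, and (3) holds for $D=d\,k_1\cdots k_m$. In either case, for every $d$ and every admissible list $k_1,\dots,k_m$, neither degree can be lowered in general.*

*Proof.* See Section 6.5 for the bounds and Section 5.1 for their optimality. □

For an individual pair $(S,h)$, the least degree is governed by a refinement of (1). Let $k=\deg h$ and $\ell\ge0$. Let $H_\ell$ consist of $0$ and the positive multiples of all limits of $x^j/\|x^j\|$, where

$$x^j\in S,\qquad\|x^j\|\to\infty,\qquad h(x^j)=o\big(\|x^j\|^{k-\ell}\big).\tag{5}$$

These cones decrease as $\ell$ grows, they all contain $Z^\infty$, and $H_0=S^\infty\cap\tilde h^{-1}(0)$.

**Theorem 5.** *Let $S$ be a closed subset of a pointed cone, let $m=1$ and $k=\deg h$, and let $D=d+\ell$ with $\ell\ge0$ an integer. Assume one of the following.*

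*(i) $D\ge k$ and $h\ge0$ on $S$. In this case put $H=H_\ell$.*

*(ii) $D\ge2k$, the form $\tilde h$ is square-free, and there is an open convex cone $U\subseteq S$ on which every real irreducible factor of $\tilde h$ changes sign. In this case put $H=H_{\ell/2}$.*

*Then*

$$\operatorname{closure}\big(\mathcal C_D\cap\mathbb R_d[x]\big)=\{p\in\mathcal P_d(Z): p_d\ge0\text{ on }H\}.\tag{6}$$

*Moreover, (2) holds if and only if $H=Z^\infty$.*

*Proof.* See Section 6.6. □

Case (i) with $\ell=0$ recovers Theorem 1 and [22, Theorems 1 and 2]. In case (ii) each order of vanishing at infinity costs two degrees, and no choice of multiplier does better than squaring $h$.

## 3 About the zeros at infinity

With unbounded integer variables, condition (1) cannot even be tested.

**Proposition 6.** *No algorithm decides (1) for all sets $S=\mathbb Z^r_+\times\mathbb R_+$ and all non-negative $h$ with integer coefficients.*

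*Proof.* Given $f\in\mathbb Z[z_1,\dots,z_{r-1}]$, choose $e\ge1$ with $2e>\deg f$ and put

$$h(z,u,v)=f(z)^2+\big((\|z\|^2+u^2)^e-v\big)^2 .$$

The right-hand side of (1) is the non-negative $v$-axis. If $f$ has a zero in $\mathbb Z_+^{r-1}$, letting $u\to\infty$ shows that $Z^\infty$ is this half-axis. Otherwise $Z=\emptyset$. So (1) holds exactly when $f$ has such a zero, which is undecidable [19]. □

We replace (1) by lower bounds on the constraints away from their zeros. Put

$$\rho(x)=1+\|x\|,\qquad\delta_N(x)=\min\{1,\operatorname{dist}(x,N)\},\qquad\delta_\emptyset=1.$$

Let $\varphi\ge0$ on a closed set $T$, and let $N=T\cap\varphi^{-1}(0)$. The bounds have the form

$$\varphi(x)\ge c\,\rho(x)^\kappa\min\Big\{\rho(x)^{-\alpha},\ \big(\delta_N(x)/\rho(x)\big)^\beta\Big\}\qquad(x\in T).\tag{7}$$

When $\alpha=\beta=\kappa$, this says that $\varphi\ge c\,\delta_N^\kappa$.

The first bound is an auxiliary one. It is related to the error bounds of Luo and Sturm [17] for quadratics and of Li [16] for convex polynomials. Step 2 below is a Frank–Wolfe theorem, known for cubics [1, 11] and for globally convex polynomials [3]. We prove the exact version that we use.

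**Proposition 7.** *Let $P$ be a non-empty polyhedron containing no line, let $k\ge2$, and let $h\in\mathcal P_k(P)$. Assume that $k\le3$ or that $h$ is convex on $P$. Then $N=P\cap h^{-1}(0)$ is a finite union of polyhedra, and $h\ge c\,\delta_N^k$ on $P$.*

*Proof.* *Step 1: the zero set.* A polynomial that vanishes on a convex set vanishes on its affine hull. If $h$ is convex, this gives $N=P\cap\operatorname{aff}N$.

Let $k\le3$. For a face $E$ of $P$, let $N_E$ be the set of zeros in the relative interior of $E$. On the line through two points of $N_E$, the polynomial $h$ has two double roots and so vanishes identically. Thus $N_E$ is convex, and $N=\bigcup_E(P\cap\operatorname{aff}N_E)$.

*Step 2: for each $\eta>0$, we have $h\ge c$ on $\{x\in P:\operatorname{dist}_\infty(x,N)\ge\eta\}$.* Here $\operatorname{dist}_\infty$ is the distance in the maximum norm. By Step 1 this set is a finite union of polyhedra on which $h$ has no zero. So it suffices to show that $\inf_Ph>0$ when $N=\emptyset$.

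We use induction on $\dim P$, the case of a point being clear. By induction, $h\ge b>0$ on the relative boundary of $P$. We claim that $T=\{x\in P:h(x)\le b/2\}$ is convex. This is clear for convex $h$.

Let $k\le3$ and take distinct $x,x'\in T$. The line through them meets $P$ in a segment or a ray $I$. At each endpoint of $I$ we have $h\ge b$. If $I$ is a ray, then $h\to+\infty$ along it, since $h$ is non-constant and non-negative there. Suppose that $h>b/2$ somewhere between $x$ and $x'$. Then $h-b'$ changes sign four times on $I$ for $b'$ slightly above $b/2$. This is impossible, so the claim holds.

If the closed convex set $T$ were unbounded, it would contain a ray. Then $h$ would be constant, and at most $b/2$, on the whole line through that ray. But this line meets the relative boundary of $P$. Hence $T$ is compact and $\inf_Ph>0$.

*Step 3: the case $k\le3$.* The closure $\hat P$ of the cone generated by $\{1\}\times P$ is a polyhedral cone containing no line. The form $\hat h(x_0,x)=x_0^kh(x/x_0)$ is non-negative on $\hat P$. Its zero set $\hat N$ in $\hat P$ is a cone and, by Step 1, a finite union of polyhedra $N_j$. Step 2 and homogeneity give $\hat h(X)\ge c\operatorname{dist}(X,\hat N)^k$ on $\hat P$.

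Let $X=(1,x)$ with $x\in P$. If $N_j$ misses the hyperplane $x_0=1$, then $\operatorname{dist}(X,N_j)\ge c$, since disjoint polyhedra are at positive distance. Otherwise Hoffman's bound for linear systems [7] gives

$$\operatorname{dist}(x,N)\le\operatorname{dist}\big(X,N_j\cap\{x_0=1\}\big)\le C\operatorname{dist}(X,N_j).$$

Thus $\operatorname{dist}(X,\hat N)\ge c\,\delta_N(x)$, as required.

*Step 4: the convex case.* By Step 2 we may assume that $N\neq\emptyset$, and consider only points with $0<e(x)\le1$, where $e=\operatorname{dist}_\infty(\cdot,N)$. The function $e$ is polyhedral and convex. So $P\cap\{e\le1\}$ is a finite union of polyhedra $Q$ on which $e$ is affine. Being bounded on $Q$, the function $e$ is constant along the recession directions of $Q$.

Write $x\in Q$ as $(1-\tau)v+\tau v'+w$ with $0<\tau\le1$. Here $v$ is a convex combination of vertices with $e=0$ (omitted if $\tau=1$), $v'$ is a convex combination of vertices with $e>0$, and $w$ is a recession direction. Put $u=v'+w$. Then $e(u)$ is bounded away from zero independently of $x$, so $h(u)\ge c$ by Step 2. Also $e(x)=\tau e(u)\le\tau$.

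If $\tau=1$ we are done. Otherwise $v+w\in N$, and the polynomial $\psi(\sigma)=h((1-\sigma)(v+w)+\sigma u)$ satisfies $0\le\psi\le h(x)$ on $[0,\tau]$ by convexity. Lagrange interpolation at $0,\tau/k,\dots,\tau$ gives $c\le\psi(1)\le C\tau^{-k}h(x)$. Hence $h(x)\ge c\,e(x)^k$. □

The second bound is a Łojasiewicz inequality that is uniform over infinitely many integer slices. It is the main ingredient of Theorem 3. For $P\subseteq\mathbb R^r\times\mathbb R^s$ and $z\in\mathbb R^r$, write $P_z=P\cap(\{z\}\times\mathbb R^s)$.

**Proposition 8.** *Let $n=r+s$, $s\ge1$ and $\kappa\ge2$. Let $\mathbb F=\mathbb Q$ if $r\ge1$, and $\mathbb F=\mathbb R$ if $r=0$. Let $P\subseteq\mathbb R^n$ be a polyhedron defined over $\mathbb F$, and let*

$$\Phi=f+\sum_{l=1}^t\min\{g_l,0\}^2,$$

*where $f,g_l\in\mathbb F[x]$, $\deg f\le\kappa$ and $2\deg g_l\le\kappa$. Define $\alpha,\beta$ by (4). Then there is one constant $c>0$ such that (7) holds with $\varphi=\Phi$ and $T=P_z$, for every $z\in\mathbb Z^r$ such that $\Phi\ge0$ on $P_z$.*

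*Proof.* See Section 6.3. □

## 4 A convexification with no duality gap

Property (3) turns polynomial minimization over $Z$ into a dual pair of linear conic programs. Let $\mathcal P_D(S)^*$ be the cone of linear functionals on $\mathbb R_D[x]$ that are non-negative on $\mathcal P_D(S)$.

**Corollary 9.** *Under the hypotheses of Theorem 3 or Theorem 4, let $D$ be the degree given there for (3). For every $f\in\mathbb R_d[x]$, the following three values in $[-\infty,+\infty]$ are equal:*

$$\inf\{f(x):x\in Z\},$$

$$\inf\{L(f):L\in\mathcal P_D(S)^*,\ L(1)=1,\ L(h_i\,\mathbb R_{D-\deg h_i}[x])=0\text{ for all }i\},$$

$$\sup\{\gamma\in\mathbb R: f-\gamma\in\mathcal C_D\}.$$

*Proof.* Evaluation at a point of $Z$ is a feasible $L$, so the first value is at least the second. Every feasible $L$ is non-negative on $\mathcal C_D$, so the second is at least the third. If $\gamma<\inf_Zf$, then $f-\gamma\in\mathcal C_D$ by (3). □

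For $S=\mathbb R^n_+$ the second problem is completely positive and the third is copositive. The corollary needs no assumption on feasibility, boundedness or the leading form of $f$, and it introduces no variables beyond $x$. It is a statement about optimal values and does not assert attainment.

## 5 Examples

The lower bounds adapt the chains of equations that are classical in the study of Łojasiewicz exponents; see [10, 12].

### 5.1 Optimality of Theorem 4

Fix $k_1,\dots,k_m\ge2$ and put $\Pi=k_1\cdots k_m$. In the variables $(x_1,\dots,x_m,u)$ let

$$h_1=x_1^{k_1},\qquad h_i=x_i^{k_i}-x_{i-1}u^{k_i-1}\quad(2\le i\le m).$$

Let $S\subseteq\mathbb R^{m+1}_+$. On $S_i$ we have $x_1=\dots=x_{i-1}=0$. So $h_i=x_i^{k_i}$ is non-negative there, and convex on convex subsets.

For a positive integer $u$ and $0<\xi\le1$, let $X(u,\xi)$ be the point with last coordinate $u$ and $x_i=u\,\xi^{k_{i+1}\cdots k_m}$. In particular $x_m=u\xi$. At this point $h_1=u^{k_1}\xi^\Pi$ and the other $h_i$ vanish. So every $F\in\mathcal C_D$ satisfies

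$$F(X(u,\xi))\ge-Cu^D\xi^\Pi\qquad\text{whenever }X(u,\xi)\in S.\tag{8}$$

*Property (2).* Take $S=\mathbb R^{m+1}_+\cap\{x_m=1\}$, so that $Z=\emptyset$, and take $\xi=1/u$. Then $X/u\to(0,\dots,0,1)$ as $u\to\infty$. If $D<d+\Pi$, then (8) shows that $u^d$ has a non-negative coefficient in every $F\in\mathcal C_D\cap\mathbb R_d[x]$. Since $-u^d\in\mathcal P_d(Z)$, property (2) fails.

*Property (3).* Take $S=\mathbb R^{m+1}_+$, $\xi=2u^{-d}$ and $p=-x_mu^{d-1}$, which vanishes on $Z$. If $p+1\in\mathcal C_D$, then (8) gives $-1\ge-Cu^{D-d\Pi}$ for all large $u$. Hence $D\ge d\Pi$. Here $S$ is a cone and the $h_i$ are forms, so (1) holds at every stage.

Both arguments use only integer values of $u$. They remain valid if $u$ is declared an integer variable, which covers case (ii) of Theorem 4.

### 5.2 Lower bounds for Theorem 3

Let all $k_i$ equal $k\ge2$. When $m\ge2$, the variable $x_m$ in the first construction can be replaced by the constant $1$ without changing any degree.

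With $u$ integer and $m=s+1$, we obtain a system with $s$ continuous variables for which (2) requires $D\ge d+k^{s+1}$. With $u$ continuous and $m=n\ge2$, property (2) requires $D\ge d+k^n$. The second construction, with $u$ integer and $m=s$, shows that (3) can require $D\ge dk^s$. Unused non-negative integer variables may be added to the mixed-integer examples.

Now take $k=2$ and $m=n\ge2$, and replace the system by the single non-negative quartic $h=\sum_ih_i^2$ on $S=\mathbb R^n_+$. At $X(u,1/u)$ we have $h=u^{4-2^{n+1}}$. The same argument shows that (2) requires $D\ge d+2^{n+1}$. So Theorem 4 does not extend to non-convex quartics. For such a quartic, Theorem 3 gives the upper bound $d+4\cdot3^{n-1}$.

### 5.3 A constraint that changes sign

Let $S=\mathbb R^3_+$ and $h=x_1(x_3-x_1)+x_2^2+1$. The form $\tilde h$ is irreducible and changes sign on the open orthant. Solving for $x_1$ shows that $H_0$ is the union of $Z^\infty$ and the ray through $e_3=(0,0,1)$.

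We have $h\ge1$ on $S\cap\{x_3\ge x_1\}$, and $h=1$ on that ray. Hence $e_3\notin Z^\infty$, and $e_3\in H_\ell$ exactly when $\ell<2$. By Theorem 5(ii), the least degree in (2) is $d+4$. For a non-negative quadratic, Theorem 4 would give $d+2$.

## 6 Proofs of Theorems 3, 4 and 5

If $S$ lies in a pointed cone $K$, fix $a$ with $a^{\mathrm T}x\ge\|x\|$ on $K$ and put $\theta(x)=1+a^{\mathrm T}x$. Otherwise put $\theta(x)=(1+\|x\|^2)^{1/2}$. In both cases $c\rho\le\theta\le C\rho$ on $S$.

### 6.1 From a lower bound to a certificate

Deriving a penalty from an error bound is a standard idea, used in this context in [13]. The next lemma keeps exact track of the degree.

**Lemma 10.** *Let $T\subseteq S$ be closed. Let $\varphi\in\mathcal P_\kappa(T)$ satisfy (7) with integers $\alpha\ge\beta\ge\kappa\ge2$. Let $\gamma,j\ge0$ be integers, and let $F\in\mathbb R_{\gamma+j}[x]$ satisfy $F\ge c\rho^\gamma$ on $N=T\cap\varphi^{-1}(0)$. Put $j'=\max\{j+\alpha,j\beta\}$. Then for some $\lambda,c'>0$,*

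$$F+\lambda\,\theta^{\gamma+j'-\kappa}\varphi\ge c'\rho^\gamma\quad\text{on }T.$$

*Proof.* Put $u=\delta_N/\rho$ and $G=\theta^{\gamma+j'-\kappa}\varphi$. By (7),

$$G\ge c_0\,\rho^{\gamma+j'}\min\{\rho^{-\alpha},u^\beta\}\quad\text{on }T.$$

Where $u^\beta\ge\rho^{-\alpha}$, we have $G\ge c_0\rho^{\gamma+j}$. Since $|F|\le C\rho^{\gamma+j}$, a large $\lambda$ works at all these points.

Where $u^\beta<\rho^{-\alpha}$, we have $\delta_N(x)<1$, because $\alpha\ge\beta$. The mean value theorem, applied between $x$ and a nearest point of $N$, gives

$$F\ge2c_1\rho^\gamma-C_1\rho^{\gamma+j}u.$$

If $C_1\rho^ju\le c_1$, then already $F\ge c_1\rho^\gamma$. Otherwise $u>(c_1/C_1)\rho^{-j}$, and so

$$G\ge c_0\rho^{\gamma+j'}u^\beta\ge c_2\,\rho^{\gamma+j'-j(\beta-1)}u\ge c_2\,\rho^{\gamma+j}u .$$

Any $\lambda\ge C_1/c_2$ works at these points. □

### 6.2 Small critical values

We bound critical values from below by deforming a polynomial and estimating the roots of a resultant. This method is used in [9] to bound the minimum of an integer polynomial on a compact set. Here we need to know how the bound depends on parameters.

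We use the following classical facts [6, Chapter 13]. For a form $F$ of degree $\kappa\ge2$ in $u_0,\dots,u_\nu$, let $\operatorname{Disc}F$ be the resultant of its partial derivatives. This is a homogeneous polynomial with integer coefficients in the coefficients of $F$. It vanishes exactly when $\nabla F$ has a non-zero complex zero. A linear substitution $A$ multiplies it by $(\det A)^{W_\nu}$, where

$$W_\nu=\kappa(\kappa-1)^\nu.$$

In particular, give the coefficient of $u_0^{i_0}\cdots u_\nu^{i_\nu}$ the weight $i_0$. Scaling $u_0$ shows that every monomial of $\operatorname{Disc}$ has weight $W_\nu$.

Call $\Omega\subseteq\mathbb R^b$ *$\mathbb F$-discrete* if the non-zero values on $\Omega$ of each polynomial over $\mathbb F$ are bounded away from zero. Images of such sets under polynomial maps over $\mathbb F$ are again $\mathbb F$-discrete. The set $\mathbb Z^b$ is $\mathbb Q$-discrete. The set $\mathbb N\subseteq\mathbb R$ is $\mathbb R$-discrete, because a non-constant univariate polynomial tends to infinity in absolute value.

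Call $\mu$ a *limit critical value* of a polynomial $G$ on $\mathbb R^\nu$ if it is a limit of critical values of $G+\varepsilon\sum_{i=1}^\nu u_i^\kappa$ along some sequence of positive $\varepsilon\to0$. When $\nu=0$, the only point of $\mathbb R^0$ counts as critical.

**Lemma 11.** *Let $G\in\mathbb F[\omega,u]$ have total degree at most $\kappa$, where $u\in\mathbb R^\nu$, and let $\Omega$ be $\mathbb F$-discrete. There is $c>0$ such that, for all $\omega\in\Omega$, every non-zero limit critical value $\mu$ of $G(\omega,\cdot)$ satisfies*

$$|\mu|\ge c\,(1+\|\omega\|)^{\kappa-W_\nu}.$$

*Proof.* Put

$$\Delta(\omega,\varepsilon,\tau)=\operatorname{Disc}\Big(u_0^\kappa G(\omega,u/u_0)+\varepsilon\sum_{i=1}^\nu u_i^\kappa-\tau u_0^\kappa\Big)=\sum_{i,j}\Delta_{ij}(\omega)\,\varepsilon^i\tau^j .$$

Give $\omega,\varepsilon,\tau$ the weights $1,0,\kappa$. In the form above, the coefficient of $u_0^{i_0}\cdots u_\nu^{i_\nu}$ has weighted degree at most $i_0$. Hence $\Delta_{ij}\in\mathbb F[\omega]$ has degree at most $W_\nu-\kappa j$.

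Fix $\omega\in\Omega$. The leading coefficient of $\Delta(\omega,\varepsilon,-\varepsilon)$ in $\varepsilon$ is $\operatorname{Disc}(u_0^\kappa+\dots+u_\nu^\kappa)\neq0$. So there is a least $i$ for which some $\Delta_{ij}(\omega)$ is non-zero. Let $j_0$ be the least such $j$.

If $\tau$ is a critical value of $G(\omega,\cdot)+\varepsilon(u_1^\kappa+\dots+u_\nu^\kappa)$, Euler's identity gives $\Delta(\omega,\varepsilon,\tau)=0$. Dividing by $\varepsilon^i$ and passing to the limit, we get $\sum_j\Delta_{ij}(\omega)\mu^j=0$. If $0<|\mu|\le1$, it follows that

$$c\le|\Delta_{ij_0}(\omega)|\le|\mu|\sum_{j>j_0}|\Delta_{ij}(\omega)|\le C|\mu|\,(1+\|\omega\|)^{W_\nu-\kappa}.$$

The first inequality is discreteness, applied to the finitely many $\Delta_{ij}$. If $|\mu|>1$, the claim holds because $W_\nu\ge\kappa$. □

### 6.3 Proof of Proposition 8

Write $x=(z,y)\in\mathbb R^r\times\mathbb R^s$. The function $\Phi$ is continuously differentiable. At each point, its value and gradient agree with those of one of the polynomials

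$$f_J=f+\sum_{l\in J}g_l^2,\qquad J\subseteq\{1,\dots,t\}.$$

*Step 1: minima on small cubes.* For $\omega=(z,M,w)$ with $M\ge1$ and $w\in\mathbb R^s$, put

$$Q(\omega)=\{(z,y)\in P:\|My-w\|_\infty\le1\},\qquad\omega'=(Mz,M,w).$$

Let $\Omega$ be an $\mathbb F$-discrete set of such triples. Suppose that $\omega\in\Omega$, that $Q(\omega)\neq\emptyset$, and that $\mu=\min_{Q(\omega)}\Phi>0$. We claim that

$$\mu\ge c\min\Big\{(1+\|z\|)^{\kappa-W_s},\ M^{-\kappa}(1+\|\omega'\|)^{\kappa-W_{s-1}}\Big\},\tag{9}$$

with $c$ independent of $\omega\in\Omega$.

Choose a face $E$ of the polytope $Q(\omega)$ that contains a minimizer and has least possible dimension $\nu$. Then $\Phi>\mu$ on the relative boundary of $E$.

Suppose first that $\nu=s$. For small $\varepsilon>0$, the minimum of $\Phi+\varepsilon\sum_iy_i^\kappa$ on $E$ is attained in the relative interior of $E$. It is therefore a critical value of $f_J(z,\cdot)+\varepsilon\sum_iy_i^\kappa$ for some $J$. These minima tend to $\mu$, and $J$ is constant along some sequence $\varepsilon\to0$. So $\mu$ is a limit critical value of $f_J(z,\cdot)$. Lemma 11, with parameter $z$, gives $\mu\ge c(1+\|z\|)^{\kappa-W_s}$.

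Suppose now that $\nu\le s-1$, and put $v=My$. In the variable $v$, the polytope $Q(\omega)$ is described by $Av\le b(\omega')$. Here $A$ is a fixed matrix and $b$ is a fixed affine map, both over $\mathbb F$. The affine hull of $E$ is $\{v:A_Iv=b_I(\omega')\}$ for a set $I$ of $s-\nu$ linearly independent rows. It therefore has a bijective parametrization $v=L_I(\omega',u)$, $u\in\mathbb R^\nu$, where $L_I$ is an affine map over $\mathbb F$ that depends only on $I$.

The expression $M^\kappa f_J(z,v/M)$ is a form of degree $\kappa$ in $(Mz,M,v)$. Substituting $v=L_I(\omega',u)$ gives a polynomial $G_{I,J}\in\mathbb F[\omega',u]$ of total degree at most $\kappa$. Minimize $M^\kappa\Phi+\varepsilon\sum_iu_i^\kappa$ on $E$. As in the first case, $M^\kappa\mu$ is a limit critical value of some $G_{I,J}(\omega',\cdot)$. Since $W_\nu\le W_{s-1}$, Lemma 11 gives

$$M^\kappa\mu\ge c\,(1+\|\omega'\|)^{\kappa-W_{s-1}}.$$

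There are finitely many $I$ and $J$, so (9) follows.

*Step 2: a cube around a given point.* Assume that $\Phi\ge0$ on $P_z$, and let $N=P_z\cap\Phi^{-1}(0)$. Let $x=(z,y)\in P_z$ have $\delta=\delta_N(x)>0$. Say that $\omega=(z,M,w)$ *fits* $x$ if

$$\|My-w\|_\infty\le1\qquad\text{and}\qquad3\sqrt s\le M\delta\le5\sqrt s.$$

Then $Q(\omega)$ contains $x$ and has diameter less than $\delta$, so $\Phi>0$ on $Q(\omega)$. Also $1+\|\omega'\|\le CM\rho(x)$.

Since $W_{s-1}=\beta$, the second term in (9) is at least $c\rho^\kappa(M\rho)^{-\beta}$, and hence at least $c\rho^\kappa(\delta/\rho)^\beta$. The first term is at least $\rho^{\kappa-\alpha}$. Indeed, $\alpha=W_s$ if $r\ge1$, and the term equals $1$ if $r=0$. Thus (7) holds, with one constant, at all points fitted by a member of a given $\mathbb F$-discrete set.

*Step 3: the case $r\ge1$.* Take $M=\lceil3\sqrt s/\delta\rceil$ and $w=\lfloor My\rfloor$. The integer vector $(z,M,w)$ fits $x$, and $\mathbb Z^{n+1}$ is $\mathbb Q$-discrete. This proves the proposition for $r\ge1$.

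*Step 4: the case $r=0$.* Suppose that (7) fails for every $c$. The ratio $R$ of its two sides, taken with $c=1$, is then a semialgebraic function on $P\setminus N$ with infimum $0$. By semialgebraic curve selection [4], there is a semialgebraic curve $x(\sigma)\in P\setminus N$ with $R(x(\sigma))\to0$ as $\sigma\to\infty$.

By Puiseux's theorem, after replacing $\sigma$ by a power of $\sigma$, both $x(\sigma)$ and $\delta_N(x(\sigma))$ are convergent Laurent series in $1/\sigma$ for large $\sigma$. In particular $\delta_N(x(\sigma))\sim b\sigma^{-e}$ with $b>0$ and an integer $e\ge0$. Let $M(\sigma)=4\sqrt s\,\sigma^e/b$, and let $w(\sigma)$ be the polynomial part of $M(\sigma)x(\sigma)$.

For large $\sigma$ the pair $(M(\sigma),w(\sigma))$ fits $x(\sigma)$. It depends polynomially on $\sigma$, so its values at large integers form an $\mathbb R$-discrete set. By Step 2, $R(x(\sigma))\ge c$ at all large integers $\sigma$, a contradiction. □

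### 6.4 Proof of Theorem 3

Put $\varphi=\sum_ih_i^2$, and apply Proposition 8 with $P=\mathbb R^n$, $f=\varphi$ and $\kappa=2k$. The function $\Phi$ is non-negative and equals $\varphi$ on $S$. Its zeros in each slice $P_z$, $z\in\mathbb Z^r$, belong to $Z$. Enlarging $N$ can only decrease $\delta_N$. Hence $\varphi$ satisfies (7) with $T=S$ and $N=Z$.

Let $p\in\mathcal P_d(Z)$ and $\varepsilon>0$. Lemma 10 with $F=p+\varepsilon\theta^d$, $\gamma=d$ and $j=0$ gives

$$p+\varepsilon\theta^d+\lambda\,\theta^{d+\alpha-\kappa}\varphi\ge0\quad\text{on }S.$$

With $F=p+\varepsilon$, $\gamma=0$ and $j=d$, it gives

$$p+\varepsilon+\lambda\,\theta^{\max\{d+\alpha,\,d\beta\}-\kappa}\varphi\ge0\quad\text{on }S.$$

If $S$ lies in a pointed cone, then $\theta$ is affine. Otherwise $d,\kappa,\alpha,\beta$ are all even. In both cases each power $\theta^e$ above is a polynomial of degree at most $e$. The first inequality therefore shows that $p+\varepsilon\theta^d\in\mathcal C_{d+\alpha}\cap\mathbb R_d[x]$, and letting $\varepsilon\to0$ proves (2). The second inequality proves (3).

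For the last assertion, use the same argument with $\varphi=\Phi=h$, $\kappa=k$ and $P=\{x:g_1(x)\ge0,\dots,g_t(x)\ge0\}$. □

### 6.5 Proof of Theorem 4

We first show that

$$h_i\ge c\,\delta_{S_{i+1}}^{\,k_i}\quad\text{on }S_i,\qquad i=1,\dots,m.\tag{10}$$

In case (i), induction and Proposition 7 show that each $S_i$ is a finite union of polyhedra containing no line. Applying the proposition to each of them gives (10).

In case (ii), we claim that there is a finite family $\mathcal Q_i$ of rational polyhedra such that $S_i$ is a union of some of the slices $Q_z$, with $Q\in\mathcal Q_i$ and $z\in\mathbb Z^r$. For $i=1$ take $\{P\}$.

Suppose that the claim holds for $i$. For $Q=\{(z,y):Bz+Ay\le b\}\in\mathcal Q_i$ and a set $I$ of rows, let $Q^I$ consist of the points of $Q$ at which the rows in $I$ are tight and $\nabla_yh_i$ lies in the row space of $A_I$. This is a rational polyhedron. On each of its slices $h_i$ is constant, because $\nabla_yh_i$ is orthogonal to every segment in the slice.

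A point $x\in S_{i+1}$ lies in some slice $Q_z\subseteq S_i$ and minimizes $h_i$ there. If $I$ is its set of tight rows, then $x\in(Q^I)_z\subseteq S_{i+1}$. So the sets $Q^I$ form a suitable family $\mathcal Q_{i+1}$, and the claim holds. Now Proposition 8, applied to each $Q\in\mathcal Q_i$ with $\Phi=h_i$ and $\kappa=\alpha=\beta=2$, gives (10).

By (10), we can apply Lemma 10 successively on $S_m,S_{m-1},\dots,S_1$, with $\varphi=h_i$ and $\kappa=\alpha=\beta=k_i$. Each application adds a multiple of $h_i$, leaves $\gamma$ unchanged, and replaces $j$ by $\max\{j+k_i,\,jk_i\}$. This number is $k_i$ if $j=0$, and $jk_i$ if $j\ge2$.

Let $p\in\mathcal P_d(Z)$. Starting from $F=p+\varepsilon\theta^d$, $\gamma=d$ and $j=0$, we end in degree $d+k_1\cdots k_m$. Starting from $F=p+\varepsilon$, $\gamma=0$ and $j=d$, we end in degree $d\,k_1\cdots k_m$. No added term exceeds the final degree, so (2) and (3) follow. □

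### 6.6 Proof of Theorem 5

Let $\mathcal R$ denote the right-hand side of (6). It is a closed set.

*Case (i).* Let $p\in\mathbb R_d[x]$ satisfy $p+hq\ge0$ on $S$, with $\deg q\le D-k$. Along a sequence as in (5), we have $hq=o(\|x^j\|^d)$. Dividing by $\|x^j\|^d$ shows that $p_d\ge0$ on $H_\ell$. So $p\in\mathcal R$.

Conversely, let $p\in\mathcal R$ and $\varepsilon>0$. We claim that $p+\varepsilon\theta^d+j\,\theta^{D-k}h\ge0$ on $S$ for some integer $j\ge1$. If not, there are points $x^j\in S$ at which

$$p<-\varepsilon\theta^d\qquad\text{and}\qquad0\le h\,\theta^{\ell-k}\le C/j.$$

A bounded subsequence would have a limit point in $Z$ at which $p<0$. So $\|x^j\|\to\infty$. Any limit point $y$ of $x^j/\|x^j\|$ then lies in $H_\ell$ and has $p_d(y)\le-\varepsilon$. This contradiction proves the claim, and letting $\varepsilon\to0$ gives (6).

*Case (ii).* The cone $H_\ell$ of $h^2$ is the cone $H_{\ell/2}$ of $h$. So case (i), applied to $h^2$, shows that $\mathcal R$ is contained in the left-hand side of (6).

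For the other inclusion, let $V=\{y\in U:\tilde h(y)=0,\ \nabla\tilde h(y)\neq0\}$. Each irreducible factor of $\tilde h$ changes sign on $U$, so its zero set in $U$ has dimension $n-1$ [4, Section 4.5]. Since $\tilde h$ is square-free, the part of this set that lies in $V$ also has dimension $n-1$. The common zeros of two coprime polynomials have dimension at most $n-2$. Therefore every polynomial that vanishes on $V$ is divisible by $\tilde h$.

Let $p\in\mathbb R_d[x]$ satisfy $p+hq\ge0$ on $S$, with $\deg q\le D-k$. Subtract multiples of $h$ from $q$ for as long as the leading form is divisible by $\tilde h$. This gives $q=hq_1+q_0$ with $\deg q_1\le D-2k$ and $\deg q_0\le D-k$, where $q_0=0$ or $\tilde h$ does not divide $\tilde q_0$. We claim that

$$k+\deg q_0\le d+\ell/2.\tag{11}$$

This is clear if $q_0=0$ or $\ell=0$. Otherwise choose $y\in V$ with $\tilde q_0(y)\neq0$, and let $\varsigma$ be the sign of $\tilde q_0(y)$. Apply the implicit function theorem to the polynomial

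$$(\eta,\xi)\mapsto\eta^kh\big((y+\xi\nabla\tilde h(y))/\eta\big)$$

at $(0,0)$, where it vanishes and its $\xi$-derivative is $\|\nabla\tilde h(y)\|^2\ne0$. Taking $\eta=1/\sigma$, we obtain for large $\sigma$ points $x(\sigma)$ with

$$x(\sigma)/\sigma\to y,\qquad h(x(\sigma))=-\varsigma\,\sigma^{k-\ell/2}.$$

For large $\sigma$ these points lie in $U\subseteq S$. At them,

$$0\le p+h^2q_1+hq_0\le C\sigma^d-\big(|\tilde q_0(y)|+o(1)\big)\,\sigma^{k-\ell/2+\deg q_0},$$

which proves (11).

Now take a sequence as in (5), with $\ell/2$ in place of $\ell$. Along it $h^2q_1=o(\|x^j\|^d)$, and also $hq_0=o(\|x^j\|^d)$ by (11). Hence $p_d\ge0$ on $H_{\ell/2}$, and (6) follows.

*The criterion for (2).* Every $p\in\mathcal P_d(Z)$ has $p_d\ge0$ on $Z^\infty$. So $H=Z^\infty$ implies (2).

For the converse we use the polynomial from [21, Section 7]. Let $y\in H\setminus Z^\infty$, scaled so that $a^{\mathrm T}y=1$, and put

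$$\psi(x)=\frac{1+\|x-\theta(x)y\|^2}{\theta(x)^2}.$$

If $\psi\to0$ along a sequence in $Z$, then $\theta\to\infty$ and $x/\theta\to y$, so that $y\in Z^\infty$. Hence $\psi\ge\eta$ on $Z$ for some $\eta>0$. The polynomial $p=\theta^d(\psi-\eta)$ lies in $\mathcal P_d(Z)$ and has $p_d(y)=-\eta$. By (6), property (2) fails. □

## 7 A counterexample with irrational data

The rationality assumptions in Theorem 3 and Theorem 4(ii) cannot be dropped, however large a degree is allowed. Let $\xi>0$ be a Liouville number, and put

$$S=\mathbb Z^2_+\times[0,1],\qquad h=(x_1-\xi x_2)^2 .$$

Then $Z=\{(0,0)\}\times[0,1]$, so $Z^\infty=\{0\}$. There are positive integers $a_j,b_j$ with $b_j\to\infty$ and $|a_j-\xi b_j|<b_j^{-j}$. The points $(a_j,b_j,0)$ satisfy (5) for every $\ell$, so $(\xi,1,0)$ belongs to every $H_\ell$. By Theorem 5(i), property (2) fails for every $d\ge2$ and every $D$, and hence so does (3).
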